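# Debiased Randomized Exploration in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose two algorithms for generalized linear bandits with $K$ fixed arms and $d$ features. They need only that the reward variance is at most $\sigma^2$ and that the slope of the mean function varies by a factor of at most $\kappa$. The first, GLM-TSD, acts greedily on Gaussian samples around a *debiased estimate*. Its $n$-round regret is $\tilde O(\kappa\sigma\sqrt{dn\log K})$, which improves the bound of Kveton et al. (2020) by a factor of $\sqrt{\kappa d}$. The second, GLM-PED, adapts to the slope and variance at the optimal arm. Its leading term is within a factor of $O(\log d)$ of a lower bound that we also prove. To our knowledge, these are the first $\sqrt{dn}$-type bounds, for any algorithm, that assume nothing about the curvature of the mean function. The main idea is to randomize how many times an arm is pulled.

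## 1 Introduction

In a *multi-armed bandit* (Lattimore and Szepesvári, 2020), an agent repeatedly picks one of several *arms* and sees a noisy reward for that arm alone. To earn a high total reward, it must spend some rounds on arms that look worse but are uncertain.

A *generalized linear bandit* (Filippi et al., 2010) lets the arms share information. Each arm has a *score*, which is linear in its $d$ features, and a known increasing function $\mu$ turns the score into the mean reward. Let $\kappa$ be the ratio of the largest and smallest slopes of $\mu$.

Kveton et al. (2020) analyzed two algorithms that perturb the maximum likelihood estimate (MLE). Their main theorem bounds the regret of GLM-TSL by $\tilde O(\kappa^{3/2}\sigma d\sqrt{n\log K})$. Under their assumptions, the best bounds that we know for any algorithm are $\tilde O(\kappa\sigma d\sqrt n)$, by optimism (Filippi et al., 2010; Li et al., 2017), and $O(\sigma\sqrt{Kn})$, by ignoring the features. The known bounds of order $\sqrt{dn\log K}$ require a bound on the second derivative of $\mu$. They also have additive terms that are at least quadratic in $d$ (Section 5).

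We show that neither is needed. GLM-TSD, a Thompson sampling algorithm, has regret $\tilde O(\kappa\sigma\sqrt{dn\log K})$ for arbitrary features, with an additive term linear in $d$. GLM-PED, an elimination algorithm, reduces the hidden logarithmic factors to a single $\log d$. For smooth $\mu$, both this factor and $\kappa$ disappear from its leading term. Finally, we prove a lower bound of order $\kappa\sigma\sqrt{dn\log K}$.

The obstacle is that the MLE can be biased by $\sqrt d$ standard deviations, even on non-adaptive data. We remove this bias by pulling each chosen arm a random number of times and inverting $\mu$ with a multilevel Monte Carlo estimator.

## 2 Setting

We write $[K]=\{1,\dots,K\}$, $\|x\|_M=\sqrt{x^\top Mx}$ and $y_+=\max\{y,0\}$. A singular positive semi-definite matrix is inverted on its range. The letters $c,C$ stand for positive absolute constants that may change between uses, and $\tilde O$ hides logarithmic factors in $n$.

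There are $K\ge2$ arms and $n\ge2$ rounds. The feature vectors $x_1,\dots,x_K$ span $\mathbb R^d$. The *score* of arm $i$ is $u_i=x_i^\top\theta_*$, where $\theta_*$ is unknown. Each pull of arm $i$ returns an independent draw from a fixed distribution with mean $\mu(u_i)$ and variance at most $\mathcal V(u_i)$. The functions $\mu$ and $\mathcal V>0$ are known, and $\mu$ is continuously differentiable.

The agent knows a closed, possibly unbounded, interval $\mathcal S$ that contains all scores. For a closed interval $S\subseteq\mathcal S$, let
$$
\dot\mu_{\min}(S)=\inf_S\dot\mu,\qquad \dot\mu_{\max}(S)=\sup_S\dot\mu,\qquad \kappa(S)=\frac{\dot\mu_{\max}(S)}{\dot\mu_{\min}(S)},\qquad \sigma(S)^2=\sup_S\mathcal V .
$$
We omit the argument when $S=\mathcal S$, and assume that these four numbers are positive and finite.

This covers the setting of Kveton et al. (2020). Their $\sigma^2$-sub-Gaussian noise allows $\mathcal V\equiv\sigma^2$. Their algorithms are given a lower bound on $\dot\mu$ that holds on an interval containing zero and all scores. We take $\mathcal S$ to be the largest interval around zero on which this bound holds, and then our $\kappa$ is at most theirs.

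Let arm $1$ be optimal. Let $D_i=u_1-u_i$, $\Delta_i=\mu(u_1)-\mu(u_i)$ and $\Delta_{\max}=\max_i\Delta_i$. Note that $\Delta_i\le\dot\mu_{\max}D_i$. If arm $I_t$ is pulled in round $t$, the *regret* is $R(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t}$.

## 3 Algorithms

Both algorithms turn rewards into *labels*, which are nearly unbiased estimates of scores. A label has three parameters: an interval $S$, a batch size $N\ge 1$ and a depth $L\ge1$. Let $\tilde y$ be the point of $\mu(S)$ closest to $y$, and define
$$
f(y)=\mu^{-1}(\tilde y)-\tilde y/\dot\mu_{\max}(S).
$$
To label an arm, draw a level $H$ that equals $h\in[L]$ with probability $p_h=2^{-h}/L$, and equals $0$ otherwise. Pull the arm $N2^H$ times, and let $\bar Y_h$ be the average of the first $N2^h$ rewards. The label is
$$
Z=\frac{\bar Y_0}{\dot\mu_{\max}(S)}+f(\bar Y_0)+\mathbb 1\{H\ge1\}\,\frac{f(\bar Y_H)-f(\bar Y_{H-1})}{p_H}. \tag{1}
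$$
Its accuracy is governed by
$$
\chi(S)=1+(L+1)(\kappa(S)-1),\qquad 
\beta(S)=\frac{\sigma(S)\chi(S)}{\dot\mu_{\max}(S)}=\sigma(S)\Big(\frac{L+1}{\dot\mu_{\min}(S)}-\frac{L}{\dot\mu_{\max}(S)}\Big).
$$
Neither quantity increases when $S$ shrinks.

> **Algorithm 1: Exploration with debiased labels.** For stages $j=0,1,\dots$, until $n$ rounds have passed:
> 1. Choose arms with features $v_1,\dots,v_m$, without using the rewards of this stage. Let $G=\sum_s v_sv_s^\top$.
> 2. For each $s\in[m]$, collect $q$ independent labels $Z_{s,1},\dots,Z_{s,q}$ of the $s$-th arm.
> 3. Compute $\hat\theta_b=G^{-1}\sum_s v_sZ_{s,b}$ for each $b\in[q]$.

For a vector $x$ and an integer $g\le q$, we estimate $x^\top\theta_*$ by a median of means. Form $g$ disjoint groups of $\lfloor q/g\rfloor$ indices $b$, average $x^\top\hat\theta_b$ in each group, and let $\hat u(x;g)$ be a median of the averages.

A *covering list* of a set of arms consists of $3d$ of their feature vectors, with repetitions allowed. It spans the same subspace as the set, and its matrix $G$ satisfies $\|x_i\|_{G^{-1}}\le1$ for every arm in the set. Lemma 8 constructs one.

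### 3.1 Algorithm GLM-TSD

GLM-TSD is *Thompson sampling with debiased labels*. It uses $S=\mathcal S$, $N=1$, $L=\lceil\log_2n\rceil$, and
$$
g_k=\lceil24\log(kn)\rceil,\qquad q=g_K,\qquad \gamma=40\beta\sqrt{(L+1)/q},\qquad a=64L\gamma .
$$
Stage $j$ has a center $\bar\theta_j$, with $\bar\theta_0=0$. Every stage starts with a covering list of all arms, and stage $0$ contains nothing else. Stage $j\ge1$ continues with $2^j$ *sampled steps*
$$
\tilde\theta_s\sim\mathcal N(\bar\theta_j,a^2G_s^{-1}),\qquad i_s=\arg\max_{i\in[K]}x_i^\top\tilde\theta_s,\qquad v_s=x_{i_s}, \tag{2}
$$
where $G_s=\sum_{s'<s}v_{s'}v_{s'}^\top$ sums over the current stage. Freezing the center and restarting the covariance follows Gopalan (2026).

The next center is fitted along a hierarchy of nets. Sort the arms by increasing *estimated gap*
$$
\hat D_i=\max_{i'}x_{i'}^\top\bar\theta_j-x_i^\top\bar\theta_j,
$$
and call the first one $o$. Measure distances between arms by $\|x_i-x_{i'}\|_{G^{-1}}$, and let $\rho_\ell=2^{1-\ell}$.

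For $\ell=0,\dots,L$, build a net $\mathcal M_\ell$ by scanning the arms in order and keeping those farther than $\rho_\ell$ from all arms kept so far. Let $\mathcal M_{L+1}$ contain all arms, in the same order. Every net starts with $o$, and $\mathcal M_0=\{o\}$ because all distances are at most $2$.

For $\ell\ge1$, the *parent* of $i\in\mathcal M_\ell$ is the first member of $\mathcal M_{\ell-1}$ within distance $\rho_{\ell-1}$ of $i$. By construction, it exists and does not come after $i$ in the order. Let the *edge* $e_{\ell,k}$ be the feature vector of the $k$-th member of $\mathcal M_\ell$ minus that of its parent. Then $e_{\ell,1}=0$ and $\|e_{\ell,k}\|_{G^{-1}}\le2\rho_\ell$. The new center is
$$
\bar\theta_{j+1}\in\arg\min_\theta\ \max_{\ell\in[L+1],\ 2\le k\le|\mathcal M_\ell|}\ \frac{|e_{\ell,k}^\top\theta-\hat u(e_{\ell,k};g_k)|}{\rho_\ell\sqrt{\log k}}. \tag{3}
$$

### 3.2 Algorithm GLM-PED

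GLM-PED is *phased elimination with debiased labels*. It keeps a set of active arms $A_j$ and an interval $S_j$, starting from $A_0=[K]$ and $S_0=\mathcal S$. Stage $j$ uses a covering list of $A_j$ and
$$
S=S_j,\qquad N=2^j,\qquad L=\lceil\log_2(3d)\rceil,\qquad q=q_j=\Big\lceil8\log\Big(K\max\Big\{1,\frac n{d2^j}\Big\}\Big)\Big\rceil .
$$
Let $\hat u_i=\hat u(x_i;q_j)$, $\hat u_*=\max_{i\in A_j}\hat u_i$ and $\varepsilon_j=4\beta(S_j)2^{-j/2}$. The update is
$$
A_{j+1}=\{i\in A_j:\hat u_i\ge\hat u_*-2\varepsilon_j\},\qquad S_{j+1}=S_j\cap[\hat u_*-3\varepsilon_j,\ \hat u_*+\varepsilon_j].
$$
If the intersection is empty, we set $S_{j+1}=S_j$.

### 3.3 Computationally-Efficient Implementations

A sampled step of GLM-TSD needs one Gaussian draw and one linear maximization. There are $O(\log n)$ center updates. Each computes the pairwise distances and solves (3), a linear program with $d+1$ variables and $O(K\log n)$ constraints. GLM-PED needs only covering lists, least squares and medians. Both algorithms run in time polynomial in $K$, $d$ and $n$. Unlike GLM-TSL, they enumerate the arms between stages.

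## 4 Analysis

Section 4.1 analyzes the estimator and Section 4.2 explains how it is used. The upper bounds are in Sections 4.3 and 4.4, the lower bound is in Section 4.5, and Section 4.6 compares them.

### 4.1 Technical Challenges

The first challenge is bias. Let $\mu(u)=\max\{u,2u\}$ and $\theta_*=0$, and let the noise be $\mathcal N(0,\sigma^2)$. Pull each standard basis vector $N$ times. Each coordinate of the MLE is $\mu^{-1}$ of a sample mean, and has expectation $-\sigma/\sqrt{8\pi N}$. At $x=(1,\dots,1)/\sqrt d$, the bias is therefore $-\sigma\sqrt{d/(8\pi)}\,\|x\|_{G^{-1}}$. Rounding the kink at a small enough scale changes this arbitrarily little.

So confidence intervals around the MLE must have width of order $\sigma\sqrt d\,\|x\|_{G^{-1}}$. Labels avoid this, because their bias decays exponentially in $L$ while their standard deviation grows only linearly.

**Lemma 1.** *A label of an arm with score $u\in S$ takes at least $N$ pulls, and at most $2N$ in expectation. It satisfies*
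$$
|\mathbb EZ-u|\le\frac{\beta(S)}{\sqrt{N2^L}},\qquad \mathbb E(Z-u)^2\le\frac{\beta(S)^2}{N}.
$$

*Proof.* We suppress $S$. The expected number of pulls is at most $N(1+\sum_h2^hp_h)=2N$.

The function $f$ is $\lambda$-Lipschitz, where $\lambda=1/\dot\mu_{\min}-1/\dot\mu_{\max}$. Also $u=\mu(u)/\dot\mu_{\max}+f(\mu(u))$ and $\beta=\sigma(1/\dot\mu_{\max}+(L+1)\lambda)$.

Imagine that $N2^L$ rewards are drawn independently of $H$. Averaging (1) over $H$ gives a telescoping sum, so
$$
|\mathbb EZ-u|=|\mathbb Ef(\bar Y_L)-f(\mu(u))|\le\lambda\sigma/\sqrt{N2^L}.
$$
Next, $\mathbb E(\bar Y_h-\bar Y_{h-1})^2\le\sigma^2/(N2^h)$. Hence the last term of (1) has second moment at most
$$
\sum_{h=1}^L\frac{\lambda^2\sigma^2}{N2^hp_h}=\frac{\lambda^2\sigma^2L^2}{N}.
$$
The sum of the first two terms is within $(1/\dot\mu_{\max}+\lambda)\sigma/\sqrt N$ of $u$ in root mean square. Minkowski's inequality completes the proof. ∎

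The second challenge is that labels have heavy tails, even if rewards do not. This is why we take medians.

**Lemma 2.** *Condition on the earlier stages and on $v_1,\dots,v_m$, and suppose that their scores lie in $S$. Let $x$ be in their span, and let $g\le q$ satisfy $2^L\ge mq/g$. With probability at least $1-e^{-g/8}$,*
$$
|\hat u(x;g)-x^\top\theta_*|\le4\beta(S)\|x\|_{G^{-1}}\sqrt{g/(qN)} .
$$

*Proof.* The arms are chosen without the rewards of the stage, so the labels are conditionally independent. Let $w_s=x^\top G^{-1}v_s$ and $\omega^2=\beta(S)^2\|x\|^2_{G^{-1}}/N$. Then $\sum_sw_s^2=\|x\|_{G^{-1}}^2$ and
$$
x^\top(\hat\theta_b-\theta_*)=\sum_sw_s(Z_{s,b}-v_s^\top\theta_*).
$$
By Lemma 1, this has variance at most $\omega^2$. By Lemma 1 and the Cauchy–Schwarz inequality, its squared mean is at most $m2^{-L}\omega^2\le g\omega^2/q$.

A group has at least $q/(2g)$ members, so its average has mean squared error at most $3g\omega^2/q$. By Markov's inequality, it violates the claimed bound with probability at most $1/4$. The median violates the bound only if at least half of the groups do. By Hoeffding's inequality, this has probability at most $e^{-g/8}$. ∎

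### 4.2 Outline of Our Analyses

In both analyses, the arms of one stage yield estimates accurate enough to keep the regret of the next stage small. For GLM-PED, this follows from the covering list. For GLM-TSD, we use a Gaussian potential in the manner of Gopalan (2026). With the estimated gaps of the current stage, define
$$
\Phi(M)=\mathbb E_\xi\max_{i\in[K]}\big(x_i^\top\xi-\hat D_i\big),\qquad \xi\sim\mathcal N(0,a^2M^{-1}).
$$
Taking $i=o$ shows that $\Phi\ge0$. We prove that the sampling rule (2) makes $\Phi(G)$ small (Lemma 9), and that a small $\Phi(G)$ makes the next center accurate (Lemma 4). A union bound over arms would lose a factor of $\sqrt{\log K}$ in the second step. The nets avoid this loss.

### 4.3 Analysis of GLM-TSD

**Theorem 3.** *The regret of GLM-TSD satisfies*
$$
R(n)\le C\kappa\sigma\sqrt{dn\log K}\,\log^3n+C\Delta_{\max}\,d\log(Kn)\log n .
$$

The proof is in Appendix A. It combines Lemma 9 with the following lemma to obtain a contracting recursion for the error of the center.

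**Lemma 4.** *Suppose that stage $j$ satisfies $mq\le n$. Condition on the earlier stages and on its arms. With probability at least $1-(L+1)/n^3$, every arm $i$ satisfies*
$$
|(x_i-x_o)^\top(\bar\theta_{j+1}-\theta_*)|\le\frac{\hat D_i+\Phi(G)}8+\frac{a\sqrt{\log K}}{32n}.
$$

*Proof.* The conditioning fixes the edges. For $k\ge2$, we have $g_k\le25\log(kn)\le25(L+1)\log k$. Since $2^L\ge n\ge mq$, Lemma 2 gives
$$
|\hat u(e_{\ell,k};g_k)-e_{\ell,k}^\top\theta_*|\le8\beta\rho_\ell\sqrt{g_k/q}\le\gamma\rho_\ell\sqrt{\log k},
$$
except with probability $(kn)^{-3}$. These probabilities sum to at most $(L+1)/n^3$.

Suppose that no estimate fails. Then the objective in (3) is at most $\gamma$ at $\theta_*$, and hence at $\bar\theta_{j+1}$. So
$$
|e_{\ell,k}^\top(\bar\theta_{j+1}-\theta_*)|\le2\gamma\rho_\ell\sqrt{\log k}\qquad\text{for all }\ell,k. \tag{4}
$$
Following parents from $i\in\mathcal M_{L+1}$ gives $x_i-x_o=\sum_{\ell=1}^{L+1}e_{\ell,k_\ell}$ for some ranks $k_\ell$.

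Fix $\ell\le L$. The first $k_\ell$ members of $\mathcal M_\ell$ are more than $\rho_\ell$ apart. None comes after $i$ in the order, so their estimated gaps are at most $\hat D_i$. Restricting the maximum in $\Phi(G)$ to them, Sudakov's inequality (Appendix B) gives
$$
\Phi(G)\ge\tfrac14a\rho_\ell\sqrt{\log k_\ell}-\hat D_i .
$$
By (4), the error on this edge is at most $8\gamma(\hat D_i+\Phi(G))/a=(\hat D_i+\Phi(G))/(8L)$.

Since $\rho_{L+1}\le1/n$, the error on the last edge is at most $2\gamma\sqrt{\log K}/n\le a\sqrt{\log K}/(32n)$. Summing over the edges proves the claim. ∎

### 4.4 Analysis of GLM-PED

**Theorem 5.** *For $r\in(0,\infty]$, let $S^r=\mathcal S\cap[u_1-r,u_1+r]$. For every such $r$, the regret of GLM-PED satisfies*
$$
R(n)\le C\,\sigma(S^r)\chi(S^r)\sqrt{dn\log K}+Cd\log(Kn)\Big(\Delta_{\max}+\frac{\sigma^2\chi^2}{\dot\mu_{\max}\,r}\Big).
$$
*In particular, $r=\infty$ gives*
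$$
R(n)\le C\sigma\big(1+(\kappa-1)\log(2d)\big)\sqrt{dn\log K}+C\Delta_{\max}\,d\log(Kn).
$$

The algorithm does not know $r$. The proof is in Appendix A and rests on the next lemma. Say that stage $j$ *fails* if $|\hat u_i-u_i|>\varepsilon_j$ for some $i\in A_j$.

**Lemma 6.** *Suppose that no stage before $j$ has failed. Then $1\in A_j$, all scores of $A_j$ lie in $S_j$, and stage $j$ fails with conditional probability at most $d2^j/n$. If $j\ge1$, then $S_j$ has length at most $4\varepsilon_{j-1}$ and*
$$
\Delta_i\le23\,\sigma(S_{j-1})\chi(S_{j-1})\,2^{-j/2}\qquad\text{for all }i\in A_j .
$$

*Proof.* We use induction. The first two claims are trivial for $j=0$. Whenever they hold, Lemma 2 applies with $g=q=q_j$ and $m=3d$. The failure probability is then at most $Ke^{-q_j/8}\le d2^j/n$.

Suppose that stage $j$ does not fail. Then $\hat u_1\ge u_1-\varepsilon_j\ge\hat u_*-2\varepsilon_j$, so arm $1$ survives. Every survivor has its score in $[\hat u_*-3\varepsilon_j,\hat u_*+\varepsilon_j]$, and hence in $S_{j+1}$. Its gap is at most $4\varepsilon_j\dot\mu_{\max}(S_j)=16\sigma(S_j)\chi(S_j)2^{-j/2}$. Since $16\sqrt2\le23$, the claims hold for $j+1$. ∎

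### 4.5 Lower Bound

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Fix $n$, $\sigma>0$ and $0<\dot\mu_{\min}\le\dot\mu_{\max}$, and let $(2\kappa d)^C\le K\le e^{cd}$. There exist $K$ arms in the unit ball and an infinitely differentiable $\mu$, with slopes in $[\dot\mu_{\min},\dot\mu_{\max}]$, such that under $\mathcal N(0,\sigma^2)$ noise every algorithm has*
$$
R(n)\ge c\,\kappa\sigma\sqrt{dn\log K}
$$
*for some $\theta_*$ with $\|\theta_*\|_2\le\sigma d/(\dot\mu_{\min}\sqrt n)$.*

The proof is in Appendix A. Only a small fraction of the arms lie on the steep part of $\mu$. The agent therefore learns at slope $\dot\mu_{\min}$ and pays regret at slope $\dot\mu_{\max}$. Some lower limit on $K$ is necessary, because a leading term of $\sigma\sqrt{Kn}$ is always attainable.

### 4.6 Discussion

Theorem 3 replaces $\kappa^{3/2}d$ in the bound for GLM-TSL by $\kappa\sqrt d$. It needs only finite variance, and it removes the initial exploration of at least order $\sigma^2d^2/\dot\mu_{\min}^2$ rounds. The second algorithm of Kveton et al. (2020), GLM-FPL, has a bound of order $\kappa^2\sigma d\sqrt{n\log K}$ for axis-aligned features. Our results allow any features.

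In the range of Theorem 7, the leading term of Theorem 3 is optimal up to $\log^3n$, and that of Theorem 5 is optimal up to $\log d$.

Theorem 5 also exploits smoothness when it is present. In logistic bandits, we can take $\mathcal V=\dot\mu$, and $|\ddot\mu|\le\dot\mu$. Thus $\kappa(S^r)\le e^{2r}$ and $\sigma(S^r)^2\le e^r\dot\mu(u_1)$. The choice $r=1/(L+1)$ gives $\chi(S^r)\le C$ and
$$
R(n)\le C\sqrt{\dot\mu(u_1)\,dn\log K}+C\kappa^2d\log(Kn)\log^3(2d).
$$
The additive term is better in $d$, but worse in $\kappa$, than the term of order $d^2/\dot\mu_{\min}$ in Mason et al. (2022).

Our bounds are for new algorithms, and we make no new claim about GLM-TSL itself. We have not optimized constants or run experiments.

## 5 Related Work

Agrawal and Goyal (2013), Abeille and Lazaric (2017) and Kveton et al. (2020) inflate their perturbations by a factor of $\sqrt d$. Janz et al. (2024) and Perneczky et al. (2026) study variance-sensitive bounds of order $d^{3/2}\sqrt n$ under self-concordance, and the latter paper corrects an argument in the former. Vaswani et al. (2020) obtain order $d\sqrt n$ by randomizing confidence widths.

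The closest work to GLM-TSD is Gopalan (2026), who proves $O(d\sqrt n)$ regret for staged Gaussian sampling in linear bandits. We take from it the stages, the potential and the gap-adjusted measure of error. Its estimation step compares least squares under sub-Gaussian noise with a Gaussian vector. That comparison is unavailable for our heavy-tailed labels, and Lemma 4 replaces it.

Bounds of order $\sqrt{dn\log K}$ are due to Li et al. (2017) for mean functions with a bounded second derivative. Jun et al. (2021), Mason et al. (2022) and Bae and Lee (2026) prove them for logistic bandits. These analyses rely on $\mu$ being nearly linear on a small confidence region. GLM-PED is built on phased elimination (Lattimore and Szepesvári, 2020). Letting later stages fail more often, to remove $\log n$, is also done by Wang (2026).

The label (1) is a randomized multilevel estimator (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Our contribution is its use to invert the mean function of a bandit. Medians of least-squares estimates appear in heavy-tailed linear bandits (Shao et al., 2018). Camilleri et al. (2021) fit a parameter to robust directional estimates, and Bartl and Mendelson (2025) combine robust estimates with chaining. Lemma 8 is the classical exchange argument of optimal design (Fedorov, 1972). Hiding good arms behind a flat part of $\mu$, as in Theorem 7, appears in Dong et al. (2019).

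## 6 Conclusions

With fixed arms, bounds on the slope of the mean function suffice for regret $\tilde O(\kappa\sigma\sqrt{dn\log K})$. This rate is optimal up to logarithmic factors, and Gaussian sampling attains it once its center is debiased.

We do not know whether the factor of $\log d$ in Theorem 5 is necessary. Our labels also require that an arm can be pulled repeatedly. Some restriction on the arm sets is unavoidable, since adaptively chosen sets of $d$ arms force regret of order $d^{3/4}\sqrt n$ even in linear bandits (Jin, 2026).

## A Regret Bounds

In both upper bounds, we let the algorithm continue past round $n$ until a fixed stage $J$ ends. This can only increase the regret.

### Proof of Theorem 3

Stage $j$ has $m_j$ steps, where $m_0=3d$ and $m_j=3d+2^j$ for $j\ge1$. It lasts at least $m_jq$ rounds. Let $J$ be the first index with $m_Jq\ge n$. If $J=0$, then $R(n)\le3dq\Delta_{\max}$ and we are done. Otherwise $2^J\le2n/q\le n$, and so $J\le L$.

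Lemma 4 applies to every stage before $J$. Let $E_j$ be the event that its conclusion holds in all stages before $j$. This event is determined when stage $j$ starts, and $E_J$ fails with probability at most $L(L+1)/n^3\le1/n$.

**Error of the center.** Let $B_0=0$ and, for $j\ge1$,
$$
B_j=\max_i\big(|(x_i-x_1)^\top(\bar\theta_j-\theta_*)|-D_i/2\big)\ge0 .
$$
In stage $j\ge1$, write $\hat D_i=(x_o-x_1)^\top\bar\theta_j+(x_1-x_i)^\top\bar\theta_j$. The first term lies in $[0,B_j]$, and the second is within $D_i/2+B_j$ of $D_i$. Therefore
$$
D_i\le2\hat D_i+2B_j,\qquad \hat D_i\le\tfrac32D_i+2B_j . \tag{5}
$$
The second inequality also holds in stage $0$, where all $\hat D_i$ are zero.

Let $\Phi_j$ be the value of $\Phi(G)$ in stage $j$. On $E_{j+1}$, apply Lemma 4 to arms $i$ and $1$, and then use (5). This gives
$$
|(x_i-x_1)^\top(\bar\theta_{j+1}-\theta_*)|\le\tfrac3{16}D_i+\tfrac12B_j+\tfrac14\Phi_j+\frac{a\sqrt{\log K}}{16n}.
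$$
Let $b_j=\mathbb E[\mathbb 1\{E_j\}B_j]$ and $\Lambda=a\sqrt{12d(L+1)\log K}$. Lemma 9 and $2^{j/2}\le n$ yield
$$
b_{j+1}\le\tfrac12b_j+\tfrac5{16}\Lambda2^{-j/2}.
$$
Since $1+5/16\le\sqrt2$, induction gives $b_j\le2\Lambda2^{-j/2}$ for all $j\le J$.

**Regret.** By (5) and Lemma 9, the sampled steps of stage $j\ge1$ satisfy
$$
\mathbb E\Big[\mathbb 1\{E_j\}\sum_sD_{i_s}\Big]\le2\Lambda2^{j/2}+2\cdot2^jb_j\le6\Lambda2^{j/2}.
$$
The sum of these bounds over $j\le J$ is at most $30\Lambda\sqrt{n/q}$.

Given its arm, a step takes at most $2q$ pulls in expectation. The covering lists account for at most $3d(L+1)$ further steps. The complement of $E_J$ contributes at most $\Delta_{\max}$ to $R(n)$. Hence
$$
R(n)\le60\,\dot\mu_{\max}\Lambda\sqrt{nq}+\big(6dq(L+1)+1\big)\Delta_{\max}.
$$
Finally, $\dot\mu_{\max}\beta=\sigma\chi\le(L+1)\kappa\sigma$. So $\dot\mu_{\max}\Lambda\sqrt q\le C\kappa\sigma(L+1)^3\sqrt{d\log K}$, which proves the theorem. ∎

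### Proof of Theorem 5

Let $J$ be the first index with $d2^J\log K\ge n$. Stage $J$ alone lasts at least $n$ rounds.

Suppose that no stage before $j$ has failed. If $j\ge2$, Lemma 6 shows that $S_{j-1}$ contains $u_1$ and has length at most $4\varepsilon_{j-2}\le32\beta2^{-j/2}$. Thus $S_{j-1}\subseteq S^r$ whenever $2^{j/2}\ge32\beta/r$. By Lemma 6 again, all gaps in $A_j$ are at most the deterministic number
$$
\delta_j=\begin{cases}\Delta_{\max}, & j\le1,\\ 23\,\sigma\chi\,2^{-j/2}, & j\ge2\text{ and }2^{j/2}<32\beta/r,\\ 23\,\sigma(S^r)\chi(S^r)\,2^{-j/2}, & \text{otherwise.}\end{cases}
$$
Stage $j$ takes at most $6dq_j2^j$ pulls in expectation. It is the first to fail with probability at most $d2^j/n$. In that case all later arms still belong to $A_j$, so the remaining regret up to round $n$ is at most $n\delta_j$. Therefore
$$
R(n)\le7d\sum_{j=0}^Jq_j2^j\delta_j .
$$
Since $q_j\le C\log(Kn)$, the first two cases contribute at most $Cd\log(Kn)(\Delta_{\max}+\sigma\chi\beta/r)$. This is the additive term of the theorem.

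The third case occurs only if $J\ge2$, and then $2^J<2n/(d\log K)$. Also $n/(d2^j)\le2^{J-j}\log K$, which implies $q_j\le C(1+J-j)\log K$. So this case contributes at most
$$
C\sigma(S^r)\chi(S^r)\,d\log K\sum_{j\le J}(1+J-j)2^{j/2}\le C\sigma(S^r)\chi(S^r)\sqrt{dn\log K}.\qquad∎
$$

### Proof of Theorem 7

Let $\alpha=2^{-14}$ and $\mathcal P=\{A:0\preceq A\preceq I,\ \operatorname{tr}A\le\alpha d/4\}$. We take $c\le\alpha/4$ small enough and $C$ large enough.

**Arms.** We need arms with two properties:

(a) $\|x_i\|_2\le1$ for all $i$, and $\|x_i-x_{i'}\|_2\ge1/2$ for all $i\ne i'$.

(b) For every $A\in\mathcal P$, fewer than $d$ arms have $x_i^\top Ax_i>\alpha$.

Let $x_i=y_i/2$ for independent $y_i\sim\mathcal N(0,I/d)$. By the Chernoff bounds for $\chi^2_d$, property (a) fails with probability at most $K^2e^{-0.09d}<1/2$.

For (b), let $Y$ be a matrix whose columns are $d$ of the $y_i$, and let $F(Y)=\sup_{A\in\mathcal P}\|A^{1/2}Y\|_F$. This function is $1$-Lipschitz in the Frobenius norm. It is at most $\sqrt{\alpha d/4}\,\|Y\|_{\mathrm{op}}$, so $\mathbb EF\le\sqrt{\alpha d}$. By Gaussian concentration,
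$$
F(Y)\le\sqrt{\alpha d}+2\sqrt{\log K}\le2\sqrt{\alpha d},
$$
except with probability $K^{-2d}$. There are at most $K^d$ choices of $Y$. So, with probability at least $1/2$, every set of $d$ arms has $\sum_ix_i^\top Ax_i\le\alpha d$ for all $A\in\mathcal P$. This implies (b). Fix arms that satisfy both properties.

**Prior and mean function.** Draw $\theta_*\sim\mathcal N(0,\tau^2I)$, and let
$$
\tau^2=\frac{\alpha\sigma^2d}{4\dot\mu_{\min}^2n},\qquad b=\frac{\tau\sqrt{\log K}}{32}.
$$
By (a) and Sudakov's inequality, $\mathbb E\max_iu_i\ge4b$. By Gaussian concentration, $\max_iu_i\ge3b$ except with probability $K^{-8\alpha}$.

Choose a smooth $\mu$ with slopes in $[\dot\mu_{\min},\dot\mu_{\max}]$ that equals $\dot\mu_{\min}u$ for $u\le b$ and has slope $\dot\mu_{\max}$ for $u\ge2b$. Let $P$ be the joint law of $\theta_*$ and the history under $\mu$. Let $Q$ be the same law under the linear mean function $u\mapsto\dot\mu_{\min}u$.

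**High scores are rarely found under $Q$.** Under $Q$, the posterior after round $s$ is Gaussian with covariance $\tau^2(I-A_s)$, where
$$
A_s=I-(I+V_s)^{-1},\qquad V_s=\frac{\tau^2\dot\mu_{\min}^2}{\sigma^2}\sum_{t\le s}x_{I_t}x_{I_t}^\top .
$$
The matrices $A_s$ increase with $s$. They lie in $\mathcal P$ for $s\le n$, because $A_s\preceq V_s$.

Let $m_{s,i}$ be the posterior mean of $u_i$, and let $\nu_{s,i}=x_i^\top A_sx_i$. Given the past and $I_s$, the increment $m_{s,i}-m_{s-1,i}$ is centered Gaussian with variance $\tau^2(\nu_{s,i}-\nu_{s-1,i})$. So $\exp(\lambda m_{s,i}-\lambda^2\tau^2\nu_{s,i}/2)$ is a martingale for every $\lambda$. By Ville's maximal inequality, $M_i=\max\{m_{s,i}:0\le s\le n,\ \nu_{s,i}\le\alpha\}$ satisfies
$$
Q(M_i>y)\le e^{-y^2/(2\alpha\tau^2)}\qquad\text{for }y\ge0 .
$$

Fix a round $t$. Say that arm $i$ is *exposed* in the first round $s\le t$ such that either $\nu_{s,i}>\alpha$, or $s=t$ and $I_t=i$. By (b), at most $d$ arms are exposed, and $I_t$ is one of them.

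Exposure in round $s$ is determined before the reward of that round is drawn. At that moment $m_{s-1,i}\le M_i$, and $u_i-m_{s-1,i}$ is conditionally a centered Gaussian with variance at most $\tau^2$. Moreover,
$$
(u_i-b)_+^2\le2(u_i-m_{s-1,i}-b/2)_+^2+2(M_i-b/2)_+^2 .
$$
If a variable $W$ has upper tail at most $e^{-y^2/(2v)}$, integrating the tail gives $\mathbb E(W-z)_+^2\le2ve^{-z^2/(2v)}$ for $z\ge0$. We sum the first term over exposed arms and the second over all arms. Since $b^2=16\alpha\tau^2\log K$,
$$
\mathbb E_Q(u_{I_t}-b)_+^2\le4d\tau^2K^{-2\alpha}+4\alpha\tau^2K^{-1}\le8d\tau^2K^{-2\alpha}. \tag{6}
$$

**Change of measure.** The two mean functions differ by at most $\dot\mu_{\max}(u-b)_+$. The chain rule and (6) give
$$
\mathrm{KL}(Q\,\|\,P)\le\frac{n\dot\mu_{\max}^2}{2\sigma^2}\cdot8d\tau^2K^{-2\alpha}=\alpha\kappa^2d^2K^{-2\alpha}\le\frac18 .
$$
Let $F_t$ be the event that $\max_iu_i\ge3b$, $u_{I_t}\le2b$ and $\|\theta_*\|_2\le4\tau\sqrt d$. By (6) and Markov's inequality,
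$$
1-Q(F_t)\le K^{-8\alpha}+\frac{2^{13}dK^{-2\alpha}}{\log K}+\frac1{16}\le\frac14 .
$$
Both displays use $K\ge(2\kappa d)^C$. Pinsker's inequality now gives $P(F_t)\ge1/2$.

On $F_t$, we have $\Delta_{I_t}\ge\dot\mu_{\max}b$. So some $\theta_*$ with $\|\theta_*\|_2\le4\tau\sqrt d\le\sigma d/(\dot\mu_{\min}\sqrt n)$ has
$$
R(n)\ge n\dot\mu_{\max}b/2\ge c\,\kappa\sigma\sqrt{dn\log K}.\qquad∎
$$

## B Technical Lemmas

We use three standard facts (Wainwright, 2019, Chapters 2, 5 and 6).

- *Sudakov's inequality.* If $W_1,\dots,W_k$ are centered and jointly Gaussian, with $\mathbb E(W_i-W_{i'})^2\ge\rho^2$ for $i\ne i'$, then $\mathbb E\max_iW_i\ge\frac14\rho\sqrt{\log k}$.
- *Gaussian concentration.* If $F$ is $1$-Lipschitz and $\xi\sim\mathcal N(0,vI)$, then $\mathbb P(F(\xi)-\mathbb EF(\xi)\ge y)\le e^{-y^2/(2v)}$ for $y\ge0$.
- *Operator norm.* A $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries has expected operator norm at most $2$.

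**Lemma 8.** *Every nonempty set of arms has a covering list.*

*Proof.* Work in the span of the set, and start from any spanning list of length $3d$. If some arm has $\|x_i\|_{G^{-1}}>1$, append it. This more than doubles $\det G$.

In the enlarged list, the values $\|v_s\|^2_{G^{-1}}$ sum to at most $d$, so one of them is below $1/3$. Removing that vector multiplies $\det G$ by more than $2/3$. Each exchange thus multiplies the determinant by more than $4/3$. The procedure therefore stops, after a number of exchanges logarithmic in the ratio of the largest determinant to the initial one. ∎

**Lemma 9.** *Consider stage $j\le L$ of GLM-TSD, and condition on the earlier stages. Let $\Lambda=a\sqrt{12d(L+1)\log K}$. Then $\mathbb E\,\Phi(G)\le\Lambda2^{-j/2}$. If $j\ge1$, the sampled steps also satisfy $\mathbb E\sum_s\hat D_{i_s}\le\Lambda2^{j/2}$.*

*Proof.* Let $W$ be the largest absolute value of at most $K$ standard normal variables, which may be dependent. By Jensen's inequality,
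$$
\mathbb EW^2\le4\log\mathbb Ee^{W^2/4}\le4\log(\sqrt2K)\le6\log K .
$$
In stage $0$, all arms have $\|x_i\|_{G^{-1}}\le1$, so $\Phi(G)\le a\sqrt{6\log K}\le\Lambda$.

Now let $j\ge1$ and $\xi_s=\tilde\theta_s-\bar\theta_j$. Arm $i_s$ maximizes $x_i^\top\xi_s-\hat D_i$. Given the preceding steps, the expectation of $v_s^\top\xi_s-\hat D_{i_s}$ is therefore $\Phi(G_s)$.

Since $G_s\preceq G$, the law $\mathcal N(0,a^2G_s^{-1})$ is a convolution of $\mathcal N(0,a^2G^{-1})$ with a centered Gaussian. Jensen's inequality gives $\Phi(G_s)\ge\Phi(G)$ for every realization of the two matrices. Summing over the sampled steps,
$$
\mathbb E\sum_s\hat D_{i_s}+2^j\,\mathbb E\,\Phi(G)\le\mathbb E\sum_sv_s^\top\xi_s . \tag{7}
$$
We have $v_s^\top\xi_s\le a\|v_s\|_{G_s^{-1}}W_s$, where $W_s$ is the maximum of $|x_i^\top\xi_s|/(a\|x_i\|_{G_s^{-1}})$ over nonzero $x_i$. By the first display, $\mathbb EW_s^2\le6\log K$.

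Let $G'$ be the matrix of the covering list. Then $\|v_s\|_{G_s^{-1}}\le1$ and $\operatorname{tr}(G'^{-1}G)\le d+2^j$. We use $y\le2\log(1+y)$ on $[0,1]$, the matrix determinant lemma, and the inequality of arithmetic and geometric means to get
$$
\sum_s\|v_s\|^2_{G_s^{-1}}\le2\log\frac{\det G}{\det G'}\le2d\log(1+2^j/d)\le2d(L+1).
$$
By the Cauchy–Schwarz inequality, the right side of (7) is at most $\Lambda2^{j/2}$. Both terms on its left side are nonnegative, which proves both claims. ∎
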